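# The Activation Sequence of a Minimal ReLU Classifier: Geometric Phase Slips and the Thue–Morse Word

Claude

*Autonomous unpublished manuscript*

## Abstract

When the max-margin direction of a ReLU classifier lies on a kink, gradient descent (GD) can switch the corresponding gate on and off forever. Implicit-bias theory describes the limiting parameters, but not this binary sequence. We determine the sequence for the two-neuron, three-point classifier of Nguyen et al. (2026). For every constant step size $\eta$, every run whose loss tends to zero eventually produces $(100)^{N_1}0\,(100)^{N_2}0\cdots$, where $N_{k+1}/N_k$ converges to an explicit number $R(\eta)>1$. The sequence is therefore never eventually periodic. This follows from a lock-or-slip law for piecewise logistic regression with one gate, valid in any dimension. We then study mirror-symmetric gates, which arise on XOR data. Below an explicit curvature threshold, for every step size and almost every initialization, the recurring activation words are exactly the finite subwords of the Thue–Morse word. Along a subsequence, the preactivation then vanishes faster than every power of the iteration count.

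## 1 INTRODUCTION

A ReLU network is often analyzed by freezing its activation pattern and studying the resulting linear model. This fails when training drives a preactivation toward zero from both sides. The gate then keeps switching, and the effective training set changes at arbitrarily late times.

Nguyen et al. (2026) give a minimal example. They train

$$f_{w,b,g}(x)=[wx+b]_++[-wx+b]_++g \tag{1}$$

with the logistic loss on the inputs $-1,0,1$, labelled $+1,-1,+1$. They obtain the parameters up to an $o(1)$ error, and in particular $b_t\to0$. The gate of the middle point, $I_t=\mathbf 1\{b_t>0\}$, depends on the sign of this error, so their theorems do not determine it. We ask:

> *Which infinite binary word does GD write on this gate?*

Rescaling $b_t$ by $t$ suggests the answer $100100100\cdots$. We show that this is wrong for every successful constant-step run. Our contributions are the following.

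- **Geometric phase slips.** The period-three pattern is interrupted infinitely often by one extra $0$. The ratio of consecutive interruption times converges to the unique $R>1$ with
$$\frac1{R^{\,5-2\sqrt5}-1}+\frac1{R^{\,5+2\sqrt5}-1}=\frac{14+4/\eta}{5}. \tag{2}$$
The adaptive schedule of Nguyen et al. obeys the same law with $\eta=\infty$ (Theorem 4.2).
- **A lock-or-slip law.** For one-gate problems with rational switching frequency and enough curvature, an explicit number $\Omega$ decides the outcome. The gate becomes periodic if $|\Omega|<1$. It slips at geometrically spaced times if $|\Omega|>1$ (Theorem 4.1).
- **The Thue–Morse word.** A mirror-symmetric gate is governed by one curvature $h$. It eventually alternates if $h>1$. If $h<1$, almost every trajectory passes through infinitely many period doublings and produces longer and longer Thue–Morse blocks (Theorem 5.1).

## 2 RELATED WORK

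**Implicit bias and activation patterns.** Linear logistic regression converges in direction to the max-margin vector (Soudry et al., 2018), for any constant step size (Wu et al., 2023). For homogeneous networks, limit directions satisfy KKT conditions (Lyu and Li, 2020; Schechtman and Schreuder, 2025). On nearly orthogonal data, Kou et al. (2023) show that leaky-ReLU patterns freeze, and they partly describe ReLU patterns. Nguyen et al. (2026) observe persistent switching on MNIST and test a window of 150 iterates for periodicity. None of these works determines the sequence produced by a gate that keeps switching.

**Oscillation at a kink.** Bolte et al. (2020) show that subgradient oscillations compensate on average. Li (2026) rescales iterates by the step size and traps them near attracting cycles. Our rescaled limit is $y\mapsto y+\rho-\mathbf 1\{y>0\}$, the first-order sigma–delta modulator (Gray, 1987). For rational $\rho$ it has a continuum of neutral cycles. The outcome is then decided by corrections of size $1/t$, whose sum diverges.

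**Greedy signed sums.** The closest work to Section 5 is Bettin et al. (2020). They prove that greedy approximation of a real number by $\sum\pm1/t$ produces Thue–Morse blocks and superpolynomial accuracy along a subsequence. They also note an extension to weights $t^{-\alpha}$, and Steinerberger (2025) treats other prescribed weights. The form of Theorem 5.1(b) and the induction on block length come from Bettin et al. In GD, however, the weights depend nonlinearly on a multidimensional state and hence on earlier signs. We show that the cancellations survive this feedback at every order, and we find the feedback strength that stops the cascade. Raising the order of cancellation by composing a sequence with its mirror image is also familiar from dynamical decoupling (Khodjasteh and Lidar, 2005).

## 3 PROBLEM SETUP

**Notation.** Let $\ell(u)=\log(1+e^{-u})$, $\sigma(u)=1/(1+e^{-u})$ and $1/\infty=0$. The ReLU has derivative $0$ at $0$. A statement about *late* times holds for all sufficiently large $t$.

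**Setup.** We work with a class of problems that contains (1).

**Definition 3.1 (One-gate problem).** Fix a unit vector $n$ and vectors $x_1,\dots,x_m$ that together span $\mathbb R^d$. Fix numbers $c_i\ge0$, not all zero. Put $z=\langle\theta,n\rangle$ and

$$u_i(\theta)=\langle\theta,x_i\rangle-c_i[z]_+,\qquad \mathcal L(\theta)=\sum_i\ell(u_i(\theta)),\qquad x_i^r=x_i-rc_in .$$

We require that there are $\hat\theta,\theta^\star\perp n$ and $\rho\in(0,1)$ such that, with $\lambda_i=e^{-\langle\theta^\star,x_i\rangle}$,

$$\langle\hat\theta,x_i\rangle=1\ \text{ for all } i,\qquad \hat\theta=\sum_i\lambda_ix_i^\rho .$$

These are the KKT conditions of a max-margin vector that lies on the kink and has every example as a support vector. With $I_t=\mathbf 1\{z_t>0\}$, GD reads

$$\theta_{t+1}=\theta_t+\sum_i\beta_{i,t}\,x_i^{I_t},\qquad \beta_{i,t}=\eta_t\,\sigma(-u_i(\theta_t)). \tag{3}$$

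Writing $\Lambda=\sum_i\lambda_ic_i>0$, we have

$$\sum_i\lambda_ix_i^I=\hat\theta-\Lambda(I-\rho)n. \tag{4}$$

**Definition 3.2 (Regular trajectory).** A trajectory is *regular* if $\eta_t\to\eta\in(0,\infty]$, $\eta_{t+1}/\eta_t=1+o(1/t)$, and $\theta_t=\hat\theta\log(\eta_tt)+\theta^\star+o(1)$.

**Lemma 3.3 (First-order asymptotics).**

(a) Every trajectory of (3) with a constant step size is regular.

(b) Every regular trajectory satisfies $\rho-1-o(1)\le tz_t/\Lambda\le\rho+o(1)$.

The proof is in Appendix A. The finer behavior depends on the curvature matrices

$$H^I=\sum_i\lambda_ix_i^I(x_i^I)^\top\quad(I=0,1),\qquad H=(1-\rho)H^0+\rho H^1 .$$

Since $H\hat\theta=\hat\theta$, the space $V=\hat\theta^\perp$ is invariant under $H$. It contains $n$. Let $M$ be the restriction of $H-\mathrm{Id}$ to $V$.

**The minimal classifier.** Let $\mathcal C=\{|w|>|b|\}$. We use two facts from Nguyen et al. (2026).

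- **(F1)** Outside $\mathcal C$, some example has nonpositive margin. Inside $\mathcal C$, GD preserves the sign of $w$, and the margins are $|w|+b+g$ (twice) and $-2[b]_+-g$ (their Lemmas 3.2, 3.3 and B.1).
- **(F2)** If $\theta_0\in\mathcal C$ and $\eta_t=\kappa|w_t|$ with $0<\kappa\le1/4$, then GD stays in $\mathcal C$ and
$$(|w_t|,b_t,g_t)=(2,0,-1)\log(2\kappa t\log t)+(-\log3,0,\log3)+o(1)$$
(their Lemma 4.1 and Theorem 5.3).

By (F1), training (1) inside $\mathcal C$ is a one-gate problem in $\theta=(|w|,b,g)$. Its data are

$$x_1=x_2=(1,1,1),\quad x_3=(0,0,-1),\quad n=(0,1,0),\quad c=(0,0,2).$$

Here $\hat\theta=(2,0,-1)$, $\theta^\star=(-\log3,0,\log3)$, $\lambda=(1,1,3)$, $\rho=1/3$ and $\Lambda=6$.

## 4 PHASE SLIPS

In this section, we state the general law and then apply it to the minimal classifier. The proofs are in Appendix B.

### 4.1 Locking and Slipping

Let $\rho=p/q$ in lowest terms, and put

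$$D_t=I_t+I_{t+1}+\dots+I_{t+q-1}-p .$$

We call $t$ a *slip* if $D_t\ne0$. Since $D_{t+1}-D_t=I_{t+q}-I_t$, the gate has period $q$ between slips. Define

$$F=\frac{\Lambda\rho(1-\rho)}2(H^1-H^0)n+\frac1\eta\sum_i\lambda_i^2x_i^\rho,\qquad \Omega=q(1-2\rho)-\frac{2q}\Lambda\langle M^{-1}n,F\rangle .$$

**Theorem 4.1 (Lock or slip).** Suppose that $\rho=p/q$ and that $M$ is positive definite. Every regular trajectory satisfies the following.

(a) If $|\Omega|<1$, there are finitely many slips, and $(I_t)$ is eventually periodic with period $q$.

(b) If $|\Omega|>1$, there are infinitely many slips $t_1<t_2<\cdots$, and $D_{t_k}=\operatorname{sign}\Omega$ for large $k$. Moreover, $t_{k+1}/t_k\to R$, where $R>1$ is the unique solution of

$$\big\langle n,\ \coth\big(\tfrac12M\log R\big)\,n\big\rangle=|\Omega| . \tag{5}$$

In particular, $(I_t)$ is not eventually periodic.

*Sketch.* Averaged over $q$ steps, the rescaled iterate follows a stable linear flow in the time $\log t$. The periodic pattern is possible only while the normal coordinate stays in an interval, which we normalize to $[-1,1]$. The equilibrium of the flow has normal coordinate $\Omega$. If it lies outside the interval, the iterate repeatedly reaches one end, and a slip resets it to the other.

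### 4.2 The Minimal Classifier

**Theorem 4.2 (The activation word).** Train (1) in either of the following ways:

1. with a constant step size $\eta>0$, from any initialization for which the loss tends to zero;
2. with $\eta_t=\kappa|w_t|$ and $0<\kappa\le1/4$, from any point of $\mathcal C$. In this case set $\eta=\infty$.

After a finite prefix, the sequence $\mathbf 1\{b_t>0\}$ is

$$(100)^{N_1}\,0\,(100)^{N_2}\,0\,(100)^{N_3}\,0\cdots,$$

and $N_{k+1}/N_k$ converges to the solution $R(\eta)>1$ of (2).

Solving (2) gives the following values.

| $\eta$ | $1/4$ | $1/2$ | $1$ | $\infty$ |
|---|---|---|---|---|
| $R(\eta)$ | 1.343 | 1.477 | 1.593 | 1.785 |

For $\eta=1$, there are asymptotically about five slips per tenfold increase in $t$. A periodicity test on a late window of fixed length would therefore almost always report period three.

Small changes to the problem produce the other outcomes of Theorem 4.1.

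**Corollary 4.3 (Two variants).** Consider constant-step runs whose loss tends to zero.

(a) For the untied model $[w_1x+b]_++[w_2x+b]_++g$, we have $\rho=2/5$ and $\Omega=-(31+4/\eta)/9$. The gate has period five between slips, and it slips forever.

(b) For (1) with the middle example repeated six times, we have $\rho=1/3$ and $\Omega=(1/\eta-19)/5$. The gate is eventually periodic if $1/24<\eta<1/14$. It slips forever if $\eta<1/24$ or $\eta>1/14$, in opposite directions in the two cases.

## 5 MIRROR SYMMETRY

Theorem 4.1 needs all transverse curvatures to exceed one. In this section, we cross that threshold for gates with a reflection symmetry. The proofs are in Appendix C.

Call a one-gate problem a *mirror problem* if $c_i=2a_i$ for all $i$, where $a_i=\langle x_i,n\rangle$. With $\chi_i=x_i-a_in$, its margins are

$$u_i(\theta)=\langle\theta,\chi_i\rangle-a_i|z| .$$

Definition 3.1 then forces $\rho=1/2$ and $\hat\theta=\sum_i\lambda_i\chi_i$. The curvature across the kink is

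$$h=\langle n,Hn\rangle=\sum_i\lambda_ia_i^2 .$$

Let $W_0=1$ and $W_{k+1}=W_k\overline{W_k}$, where the bar exchanges $0$ and $1$. The limit $1001\,0110\,0110\,1001\cdots$ is the Thue–Morse word.

**Theorem 5.1 (Period two or Thue–Morse).** Run (3) on a mirror problem with any constant step size.

(a) If $h>1$, then for every initialization $(I_t)$ eventually alternates.

(b) If $h<1$, then for Lebesgue-almost every initialization there are nested residue classes $\mathcal T_0\supset\mathcal T_1\supset\cdots$, with $\mathcal T_k$ taken modulo $2^k$, such that the following hold.

1. For each $k$ and all late $t\in\mathcal T_k$, the block $I_t\cdots I_{t+2^k-1}$ is $W_k$ or $\overline{W_k}$.
2. For each $k$, as $t\to\infty$ in $\mathcal T_k\setminus\mathcal T_{k+1}$,
$$t^{k+1}|z_t|\to C_k:=\frac\Lambda2\,2^{k(k-1)/2}\prod_{j=1}^k(j-h).$$
3. A finite word occurs infinitely often in $(I_t)$ if and only if it occurs in the Thue–Morse word.

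For every remaining initialization, $(I_t)$ is eventually periodic with period a power of two.

In case (b), item 2 gives $\liminf_t t^k|z_t|=0$ for every $k$, although each step moves $z_t$ by order $1/t$. Up to the factor $\Lambda/2$, the constants $C_k$ are those that Bettin et al. (2020) give for the weights $t^{-\alpha}$ with $\alpha=1-h$.

**Corollary 5.2 (Two ReLU networks).** Give the points $(\pm1,0)$ the label $+1$ and the points $(0,\pm a)$ the label $-1$, where $a>0$. The following hold for every constant step size and almost every initialization.

(a) For $f(x)=[\langle w,x\rangle]_++[-\langle w,x\rangle]_++g$, the gate $\mathbf 1\{w_{2,t}>0\}$ eventually alternates if $a>1/\sqrt3$. It satisfies items 1–3 of Theorem 5.1(b) if $a<1/\sqrt3$.

(b) Let $a=1$, so that the data are XOR. Consider the four-ReLU network $f(x)=\alpha|\langle w,x\rangle|-\alpha'|\langle v,x\rangle|$ with fixed $0<\alpha<\alpha'$. Then $\mathbf 1\{v_{1,t}>0\}$ eventually alternates, while $\mathbf 1\{w_{2,t}>0\}$ satisfies items 1–3.

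## 6 CONCLUSION

The switching frequency of a ReLU gate does not determine its activation sequence. At a rational frequency, the gate may become periodic, slip at geometrically spaced times, or produce Thue–Morse blocks of every length. In the cases treated here, the outcome can be computed from the max-margin multipliers and the step size. The minimal classifier always slips.

**Limitations and future work.** Our theorems concern one switching gate, fixed output weights, and data consisting of support vectors. They are asymptotic statements in exact arithmetic, and we report no experiments. We leave open the boundary cases $|\Omega|=1$ and $h=1$, problems with neither mirror symmetry nor positive definite $M$, and interacting gates. Our estimates are not uniform in $k$, so we do not obtain the sharp superpolynomial rate known for harmonic sums.

## A PROOFS FOR THE PROBLEM SETUP

**Proof of Lemma 3.3.** Part (a) adapts the residual argument of Soudry et al. (2018).

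*Step 1 (one update).* Put $\delta_t=\theta_t-\hat\theta\log(\eta t)-\theta^\star$, $\mu_i=u_i(\delta_t)$ and $l_t=\log(1+1/t)$. Then $\langle\delta_t,n\rangle=z_t$, and

$$\beta_i=\frac{\lambda_i}{te^{\mu_i}+\lambda_i/\eta},\qquad \delta_{t+1}-\delta_t=\sum_i\beta_ix_i^{I_t}-l_t\hat\theta .$$

By (4), $\langle\delta_t,\hat\theta\rangle=\sum_i\lambda_i\mu_i+\Lambda(I_t-\rho)z_t$. Hence, for a constant $C$,

$$\|\delta_{t+1}\|^2-\|\delta_t\|^2\le\sum_i\big[2\mu_i(\beta_i-\lambda_il_t)+C\beta_i^2\big]-2l_t\Lambda(I_t-\rho)z_t+Ct^{-2}.$$

*Step 2 (the bracket).* Let $L=\max\{2,2C\eta\}$, and let $t$ be large.

- If $|\mu_i|\le L$, the bracket equals $2\lambda_i\mu_i(e^{-\mu_i}-1)/t+O(t^{-2})$.
- If $\mu_i>L$, then $\beta_i\le\lambda_il_t/2$, so the bracket is at most $-L\lambda_il_t+O(t^{-2})$.
- If $\mu_i<-L$, then $2\lambda_il_t\le\beta_i\le\eta$, so the bracket is at most $(C\eta-L)\beta_i\le-L\lambda_il_t$.

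In each case it is at most $-c\min\{\mu_i^2,1\}/t+O(t^{-2})$, with $c>0$.

*Step 3 (convergence).* We have $(I_t-\rho)z_t\ge\min\{\rho,1-\rho\}|z_t|$. The spanning assumption gives $\|\delta_t\|=O(|z_t|+\sum_i|\mu_i|)$. Therefore, for some $c'>0$,

$$\|\delta_{t+1}\|^2\le\|\delta_t\|^2-\frac{c'}t\min\{\|\delta_t\|^2,1\}+O(t^{-2}).$$

Thus $\|\delta_t\|$ converges. The limit is zero because $\sum1/t=\infty$. This proves (a).

*Step 4 (the preactivation).* On a regular trajectory, $\beta_{i,t}=(\lambda_i+o(1))/t$. By (4),

$$z_{t+1}-z_t=-\Lambda(I_t-\rho+o(1))/t .$$

Since $\sum1/t=\infty$, the gate switches infinitely often. A late run of ones starts with $z_t\le\Lambda(\rho+o(1))/t$. During the run, $z$ falls by $\Lambda(1-\rho+o(1))/t$ per step. The run therefore has bounded length, and the upper bound in (b) holds throughout it. Runs of zeros give the lower bound. ∎

## B PROOFS FOR PHASE SLIPS

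### B.1 Proof of Theorem 4.1

Let $P$ and $Q$ be the orthogonal projections onto $V$ and $U=V\cap n^\perp$. Put $A=QM|_U$, which is positive definite, and $\psi^r=\sum_i\lambda_i^2x_i^r$.

*Step 1 (rescaling).* Define $\tau_t>0$ and $\delta_t\in V$ by

$$\theta_t=\hat\theta\log(\eta_t\tau_t)+\theta^\star+\delta_t .$$

Regularity gives $\tau_t/t\to1$ and $\delta_t\to0$. Hence

$$\beta_{i,t}=\frac{\lambda_i}{\tau_t}\Big(1-\langle\delta_t,x_i^{I_t}\rangle-\frac{\lambda_i}{\eta_t\tau_t}+O(\|\delta_t\|^2+t^{-2})\Big).$$

Take the inner product of (3) with $\hat\theta$. Since $\|\hat\theta\|^2=\sum_i\lambda_i$ and $\eta_{t+1}/\eta_t=1+o(1/t)$, we get $\tau_{t+1}/\tau_t=1+(1+o(1))/t$. Applying $P$ to (3) and using (4) gives

$$\delta_{t+1}=\delta_t-\frac1{\tau_t}\Big[\Lambda(I_t-\rho)n+PH^{I_t}\delta_t+\frac{P\psi^{I_t}}{\eta_t\tau_t}+O(\|\delta_t\|^2+t^{-2})\Big].$$

By Lemma 3.3(b), $\langle\delta_t,n\rangle=z_t=O(1/t)$. For both values of $I$, we have $QH^I|_U=\mathrm{Id}+A$. So there is $c>0$ such that, at late times,

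$$\|Q\delta_{t+1}\|\le\Big(1-\frac{1+c}t\Big)\|Q\delta_t\|+O(t^{-2}).$$

It follows that $Q\delta_t=O(1/t)$. Thus $\xi_t=\tau_t\delta_t$ is bounded, and

$$\xi_{t+1}-\xi_t=-\Lambda(I_t-\rho)n+\frac1t\Big[\xi_t-\Lambda(I_t-\rho)n-PH^{I_t}\xi_t-\frac{P\psi^{I_t}}\eta+o(1)\Big]. \tag{6}$$

*Step 2 (a window of $q$ iterates).* Put $y_t=\langle\xi_t,n\rangle/\Lambda$, so that $I_t=\mathbf 1\{y_t>0\}$. By (6) and Lemma 3.3(b),

$$y_{t+1}=y_t+\rho-I_t+O(1/t),\qquad \rho-1-o(1)\le y_t\le\rho+o(1).$$

For $0\le j<q$, the number $q(y_{t+j}-y_t)$ is within $O(1/t)$ of an integer congruent to $jp$ modulo $q$. These $q$ integers are pairwise incongruent and differ by at most $q+o(1)$. They are therefore consecutive at late times.

Define the *phase*

$$\phi_t=\sum_{j<q}y_{t+j}-p+\frac{q+1}2 .$$

Up to order and errors $O(1/t)$, the numbers $qy_{t+j}$ are then $\phi_t+k$ with $p-q\le k\le p-1$. The bounds on $y$ give

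$$-o(1)\le\phi_t\le1+o(1),\qquad \phi_{t+1}-\phi_t=y_{t+q}-y_t=-D_t+O(1/t). \tag{7}$$

So $|D_t|\le1$ at late times. A slip with $D_t=1$ moves the phase from $1+o(1)$ to $o(1)$. A slip with $D_t=-1$ does the reverse.

For every $\phi\in[0,1]$, direct summation gives

$$\sum_{k=p-q}^{p-1}\big([\phi+k]_+-\rho(\phi+k)\big)=\frac{p(q-p)}2 .$$

Since $(I_t-\rho)y_t=[y_t]_+-\rho y_t$, continuity yields

$$\frac1q\sum_{j<q}(I_{t+j}-\rho)\,y_{t+j}=\frac{\rho(1-\rho)}2+o(1). \tag{8}$$

This holds whether or not $t$ is a slip.

*Step 3 (the averaged recursion).* Let $\bar\xi_t=q^{-1}\sum_{j<q}\xi_{t+j}$. Within a window, $\xi_{t+j}=Q\xi_t+\Lambda y_{t+j}n+O(1/t)$. Also $H^I=H+(I-\rho)(H^1-H^0)$. By (8),

$$\frac1q\sum_{j<q}H^{I_{t+j}}\xi_{t+j}=H\bar\xi_t+(H^1-H^0)\Big[\frac{\Lambda\rho(1-\rho)}2n+\frac{D_t}qQ\xi_t\Big]+o(1).$$

Likewise, $\psi^{I_{t+j}}$ averages to $\psi^\rho+(D_t/q)(\psi^1-\psi^0)$. Both $(H^1-H^0)Q\xi_t$ and $\psi^1-\psi^0$ are bounded multiples of $n$. Set

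$$\zeta_t=\frac{2q}\Lambda\big(\bar\xi_t+M^{-1}PF\big).$$

This sequence is bounded, and averaging (6) gives

$$\zeta_{t+1}=\zeta_t-\frac{M\zeta_t+o(1)}t-(2+o(1))D_t\,n. \tag{9}$$

By the definitions of $\phi_t$ and $\Omega$,

$$Y_t:=\langle\zeta_t,n\rangle=2\phi_t-1-\Omega .$$

*Step 4 (the direction of late slips).* We claim that if $D_t=1$ infinitely often, then $\Omega\ge1$.

Put $X_t=Q\zeta_t$ and $B=QMn$. By (9),

$$X_{t+1}=(\mathrm{Id}-A/t)X_t-(Y_tB+o(1))/t .$$

Work in an orthonormal eigenbasis of $A$, with eigenvalues $A_l>0$. The scalar $\omega_t=-B_lX_{t,l}$ satisfies

$$\omega_{t+1}=(1-A_l/t)\omega_t+(B_l^2Y_t+o(1))/t .$$

Since $\limsup Y_t\le1-\Omega$, we get $\limsup\omega_t\le(1-\Omega)B_l^2/A_l$. Summing over $l$,

$$-\langle B,X_t\rangle\le(1-\Omega)\langle B,A^{-1}B\rangle+o(1).$$

Now let $t\to\infty$ along times with $D_{t+1}=1$, so that $\phi_{t+1}\to1$. We have $D_t\in\{0,1\}$, and $D_t=1$ would force $\phi_{t+1}\to0$. Hence $D_t=0$, $I_t=0$ and $I_{t+q}=1$. Thus $y_{t+q}>y_t$, and (7) gives $\phi_{t+1}>\phi_t$ and $\phi_t\to1$. By (9),

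$$0<t(Y_{t+1}-Y_t)=-\langle n,Mn\rangle Y_t-\langle B,X_t\rangle+o(1)\le-(1-\Omega)S+o(1).$$

Here $S=\langle n,Mn\rangle-\langle B,A^{-1}B\rangle$ is a Schur complement of $M$, so $S>0$. This proves the claim.

The same argument with reversed inequalities shows that if $D_t=-1$ infinitely often, then $\Omega\le-1$. Part (a) follows, as does the sign of the slips in (b).

*Step 5 (a threshold equation).* Let $\Omega<-1$. For $\Omega>1$, apply what follows to $-\zeta_t$.

If there were finitely many slips, (9) would give $\zeta_t\to0$. This contradicts $Y_t\ge|\Omega|-1-o(1)$. So there are infinitely many. After discarding finitely many, all have $D_{t_k}=-1$, and $Y_{t_k}\to|\Omega|-1$.

Put $T_k=\log(t_{k+1}/t_k)$. Between two slips, the phase travels from $1+o(1)$ to $o(1)$ in steps of size $O(1/t)$. Hence $\inf_kT_k>0$. Solving (9) between slips gives

$$\zeta_{t_{k+1}}=e^{-T_kM}(\zeta_{t_k}+2n)+o(1).$$

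The error is uniform in the length of the gap. Indeed, if $\mu>0$ is the least eigenvalue of $M$, then $\sum_{t<t_{k+1}}t^{-1}(t/t_{k+1})^\mu=O(1)$.

Since $Y_{t_{k+1}}$ stays away from zero, $(T_k)$ is bounded. Let $K(s)=\langle n,e^{-sM}n\rangle$, which is positive, strictly decreasing and exponentially decaying. Iterating the last display gives

$$2\sum_{j=0}^{k-1}K(T_k+T_{k-1}+\dots+T_{k-j})\longrightarrow|\Omega|-1. \tag{10}$$

This has the form of the firing condition of a spike-response neuron (Gerstner and Kistler, 2002).

*Step 6 (the gaps converge).* Let $G_0=\limsup T_k$. Choose a subsequence along which $T_k\to G_0$ and, for each $j\ge1$, $T_{k-j}$ converges to some $G_j\le G_0$. Apply (10) at $k$ and at $k-1$. Dominated convergence gives

$$\sum_{j\ge0}K(G_0+\dots+G_j)=\frac{|\Omega|-1}2=\sum_{j\ge0}K(G_1+\dots+G_{j+1}).$$

Each term on the left is at most the corresponding term on the right. Equality therefore forces $G_{j+1}=G_0$ for all $j$. Hence

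$$|\Omega|=1+2\sum_{j\ge1}K(jG_0)=\langle n,\coth(G_0M/2)\,n\rangle .$$

As a function of $G_0>0$, the right side decreases strictly from $\infty$ to $1$. So the equation has exactly one solution. With the inequalities reversed, the same argument shows that $\liminf T_k$ is also a solution. Thus $T_k\to\log R$.

Finally, $(D_t)$ has infinitely many nonzero terms with unbounded gaps. So neither $(D_t)$ nor $(I_t)$ is eventually periodic. ∎

### B.2 Proofs of Theorem 4.2 and Corollary 4.3

**Proof of Theorem 4.2.**

*Step 1 (regularity).* In case 1, (F1) shows that the trajectory eventually stays in $\mathcal C$. Lemma 3.3(a) applies after a shift of time, which does not affect regularity. In case 2, (F2) gives $\eta_t\sim2\kappa\log t$ and the required expansion of $\theta_t$. Moreover,

$$\eta_{t+1}/\eta_t=1+2\kappa\,\sigma(-u_1(\theta_t))=1+O\big(1/(t\log t)\big).$$

*Step 2 (the constants).* The data in Section 3 give

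$$H-\mathrm{Id}=\begin{pmatrix}1&2&2\\2&5&4\\2&4&4\end{pmatrix},\qquad M^{-1}n=\tfrac15(-2,5,-4),\qquad F=(0,8,4)+\tfrac1\eta(2,-4,-7).$$

Hence $\Omega=-(19+4/\eta)/5<-1$. In the orthonormal basis $(1,0,2)/\sqrt5,\ n$ of $V$,

$$M=\begin{pmatrix}5&2\sqrt5\\2\sqrt5&5\end{pmatrix}.$$

Its eigenvalues are $5\pm2\sqrt5>0$, and $n$ has squared component $1/2$ along each eigenvector. Since $\coth(s/2)=1+2/(e^s-1)$, equation (5) becomes (2).

*Step 3 (the word).* By Theorem 4.1(b), each late window of length three contains at most one $1$, and late slips are isolated. Consecutive ones are therefore at distance three or four, and each distance four corresponds to one slip. The distances between slips have the form $3N_k+1$, so $N_{k+1}/N_k\to R$. ∎

**Proof of Corollary 4.3.** In both variants, $n$ and the distinct $x_i$ form a basis. So a vector $\theta^\star$ exists for the multipliers given below.

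(a) By Lemma G.1 of Nguyen et al. (2026), positive margins require $w_1>|b|$ and $-w_2>|b|$, up to exchanging the neurons. In this cone GD increases $w_1$ and $-w_2$, so the orientation is eventually fixed. In the coordinates $(w_1,w_2,b,g)$,

$$x_1=(1,0,1,1),\quad x_2=(0,-1,1,1),\quad x_3=(0,0,0,-1),\quad n=(0,0,1,0),\quad c=(0,0,2).$$

Here $\hat\theta=(2,-2,0,-1)$, $\lambda=(2,2,5)$, $\rho=2/5$ and $\Lambda=10$. The eigenvalues of $M$ are $1$ and $10\pm\sqrt{73}$, all positive. Finally,

$$M^{-1}n=\tfrac1{27}(-2,2,9,-8),\qquad F=(0,0,24,12)+\tfrac1\eta(4,-4,-12,-17).$$

(b) The run again eventually stays in $\mathcal C$. Each copy of the middle example has multiplier $1/2$. The quantities $\rho,\Lambda,H^0,H^1$ are as in Theorem 4.2, while $F=(0,8,4)+\eta^{-1}(2,1,1/2)$.

In both cases, substitution gives the stated $\Omega$, and Theorem 4.1 applies. ∎

## C PROOFS FOR MIRROR SYMMETRY

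### C.1 Block Maps

We use signs $s_t=2I_t-1$ and regard $W_k$ as a word in $\pm1$. Put $\varepsilon_i=\eta e^{-\langle\theta,\chi_i\rangle}$. By Lemma 3.3,

$$t\varepsilon_t\to\lambda,\qquad t|z_t|\le\Lambda/2+o(1). \tag{11}$$

Define $\beta_i(\varepsilon,z)=\varepsilon_i/(e^{-a_iz}+\varepsilon_i/\eta)$ and

$$E_0(\varepsilon,z)_i=\varepsilon_i\exp\Big(-\sum_j\langle\chi_i,\chi_j\rangle\beta_j(\varepsilon,z)\Big),\qquad Z_0(\varepsilon,z)=z-\sum_ja_j\beta_j(\varepsilon,z).$$

A GD step with sign $s$ maps $(\varepsilon,z)$ to $(E_0(\varepsilon,sz),\,sZ_0(\varepsilon,sz))$. By induction, a block of steps with signs $sW_k$ maps it to $(E_k(\varepsilon,sz),\,sZ_k(\varepsilon,sz))$, where

$$E_{k+1}=E_k(E_k,-Z_k),\qquad Z_{k+1}=-Z_k(E_k,-Z_k).$$

All these functions are analytic near the origin and vanish there. Write

$$d_k(\varepsilon)=-Z_k(\varepsilon,0),\qquad \Gamma(\varepsilon)_i=\varepsilon_i\sum_j\langle\chi_i,\chi_j\rangle\varepsilon_j,\qquad \mathsf h(\varepsilon)=\sum_ia_i^2\varepsilon_i .$$

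Then $\mathsf h(\lambda)=h$. Also $\Gamma(\lambda)=\lambda$, because $\langle\chi_i,\hat\theta\rangle=1$.

**Lemma C.1 (Cancellation at every order).** Let $\nu=\|\varepsilon\|+|z|$. For each $k$, as $\nu\to0$,

$$E_k=\varepsilon-2^k\Gamma(\varepsilon)+O(\nu^3),\qquad \partial_zZ_k=1-2^k\mathsf h(\varepsilon)+O(\nu^2),\qquad d_k=\Phi_k(\varepsilon)+O(\|\varepsilon\|^{k+2}).$$

Here $\Phi_k$ is a homogeneous polynomial of degree $k+1$ with $\Phi_k(\lambda)=C_k$.

**Proof.** The case $k=0$ follows from $\beta_i=\varepsilon_i+O(\nu^2)$ and $\partial_z\beta_i=a_i\varepsilon_i+O(\nu^2)$, with $\Phi_0=\sum_ia_i\varepsilon_i$.

Assume the claims for $k$. They are statements about Taylor series, so they may be differentiated. In particular, $\partial_zE_k=O(\nu^2)$. The first two claims for $k+1$ then follow by composition and the chain rule.

For the third, put $\varepsilon'=E_k(\varepsilon,0)$. Then

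$$d_{k+1}(\varepsilon)=Z_k(\varepsilon',d_k(\varepsilon))=-d_k(\varepsilon')+d_k(\varepsilon)\big(1-2^k\mathsf h(\varepsilon)+O(\|\varepsilon\|^2)\big).$$

Moreover,

$$d_k(\varepsilon)-d_k(\varepsilon')=2^k\langle\nabla\Phi_k(\varepsilon),\Gamma(\varepsilon)\rangle+O(\|\varepsilon\|^{k+3}).$$

So the claim holds with $\Phi_{k+1}=2^k(\langle\nabla\Phi_k,\Gamma\rangle-\mathsf h\,\Phi_k)$. Euler's identity and $\Gamma(\lambda)=\lambda$ give $\Phi_{k+1}(\lambda)=2^k(k+1-h)C_k=C_{k+1}$. ∎

### C.2 Periodic Trajectories

**Lemma C.2 (Null sets).** Consider a mirror problem with a constant step size.

(a) The preimage of a null set under one GD step is null.

(b) If $h<1$, the initializations whose sign sequence eventually repeats one block $W_k$ with $k\ge1$ form a null set.

**Proof.** (a) Each of the two branches of (3) is a real-analytic map of $\mathbb R^d$. Its Jacobian determinant tends to $1$ along the ray through $\hat\theta$, so it is nonzero almost everywhere. Each branch is thus a local diffeomorphism off a null set, which proves (a).

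(b) Fix $h'\in(h,1)$ and $B_0=\|\lambda\|+\Lambda$. Let $\mathbf s$ be a periodic sequence made of pairs $(s,-s)$. Let $\mathcal X(T,\mathbf s)$ be the Borel set of states $\theta_T$ whose forward trajectory has signs $\mathbf s$ and satisfies

$$t(\|\varepsilon_t\|+|z_t|)\le B_0,\qquad t\,\mathsf h(\varepsilon_t)\le h'\qquad\text{for all }t\ge T .$$

By (11), each trajectory in (b) has $\theta_T$ in such a set for arbitrarily large $T$. There are countably many pairs $(T,\mathbf s)$. By (a) and Fubini's theorem, it suffices to show that, for large $T$, every line parallel to $n$ meets $\mathcal X(T,\mathbf s)$ at most once. The constants below do not depend on $T$, $\mathbf s$ or the trajectories.

*Step 1 (two trajectories stay close).* Suppose that $\theta_T$ and $\theta'_T=\theta_T+\Delta n$ both lie in the set, with $\Delta>0$. At each time, both trajectories take a gradient step on the same smooth convex branch of $\mathcal L$. The margins of that branch are linear and are at least $\log t-O(1)$ at both iterates. So its Hessian is $O(1/t)$ on the segment between them.

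For large $T$ the steps are therefore nonexpansive. Hence $\|\theta'_t-\theta_t\|\le\Delta$ and $\|\varepsilon'_t-\varepsilon_t\|=O(\Delta/t)$.

*Step 2 (their preactivations approach each other too slowly).* By Lemma C.1, the linear part of $Z_1$ is $z$, so $\partial_\varepsilon Z_1=O(\nu)$. For $t\in T+2\mathbb N$, the difference $\Delta_t=z'_t-z_t$ thus satisfies

$$\Delta_{t+2}=J_t\Delta_t+O(\Delta t^{-2}),\qquad J_t\ge1-2h'/t-O(t^{-2}).$$

The products $\Pi_t=J_TJ_{T+2}\cdots J_{t-2}$ satisfy $\Pi_t\ge c(T/t)^{h'}$ for some $c>0$. Since $h'<1$,

$$\frac{\Delta_t}{\Pi_t}\ge\Delta-C\Delta\sum_{u\ge T}u^{-2}(u/T)^{h'}\ge\Delta\Big(1-\frac{C'}T\Big).$$

For large $T$, this gives $\Delta_t\ge\frac c2\Delta(T/t)^{h'}$. As $t\to\infty$, it contradicts $|\Delta_t|\le2B_0/t$. ∎

### C.3 Proofs of Theorem 5.1 and Corollary 5.2

**Proof of Theorem 5.1.** Say that a trajectory *reaches level $k$* if there is a residue class $\mathcal T_k$ modulo $2^k$ such that, for late $t\in\mathcal T_k$,

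$$(s_t,\dots,s_{t+2^k-1})=s_tW_k\qquad\text{and}\qquad z_t=O(t^{-k-1}).$$

By (11), every trajectory reaches level $0$.

*Step 1 (a tent map).* Suppose that level $k$ is reached and that $C_k>0$. Put $L=2^k$, and let $t$ be the $j$th element of $\mathcal T_k$, with $j$ large. Lemma C.1 and (11) give

$$d_k(\varepsilon_t)=\frac{C_k+o(1)}{t^{k+1}},\qquad d_k(\varepsilon_t)-d_k(\varepsilon_{t+L})=\frac{L(k+1)C_k+o(1)}{t^{k+2}} .$$

By the mean value theorem, they also give

$$s_tz_{t+L}=Z_k(\varepsilon_t,|z_t|)=J_t|z_t|-d_k(\varepsilon_t),\qquad J_t=1-\frac{L(h+o(1))}t .$$

Define $v_j=J_t|z_t|/d_k(\varepsilon_t)$, a bounded nonnegative sequence. Then $s_tz_{t+L}=d_k(\varepsilon_t)(v_j-1)$. In particular, $v_j<1$ implies $s_{t+L}=-s_t$. Since $t\sim Lj$,

$$v_{j+1}=\gamma_j|v_j-1|,\qquad \gamma_j=\frac{J_{t+L}\,d_k(\varepsilon_t)}{d_k(\varepsilon_{t+L})}=1+\frac{\omega+o(1)}j,\qquad \omega=k+1-h .$$

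While $v_j\ge1$, the sequence falls by $1-o(1)$ per step. So it eventually enters $[0,2]$ and stays there. Hence $v_{j+1}\le\gamma_j$ for all large $j$.

*Step 2 (the case $h>1$).* Take $k=0$, for which $C_0=\Lambda/2>0$. Then $\omega<0$, so $v_{j+1}\le\gamma_j<1$ for large $j$. The signs eventually alternate, which proves (a).

*Step 3 (period doubling).* Let $h<1$. Then $C_k>0$ and $\omega>0$ at every level. If $v_j<1$ for all large $j$, the sign sequence eventually repeats $W_{k+1}$.

Otherwise, there are arbitrarily large $j$ with $v_{j-1}\ge1$. For such $j$,

$$v_j\le\gamma_{j-1}(\gamma_{j-2}-1)\le\frac{3\omega}{2j}.$$

This bound propagates in steps of two. Indeed, if $j$ is large and $0\le v_j\le3\omega/(2j)$, then

$$v_{j+2}=\gamma_{j+1}\,|\gamma_j-1-\gamma_jv_j|\le\frac{\omega+o(1)}j\le\frac{3\omega}{2(j+2)} .$$

Thus $v_j=O(1/j)$ along one parity class of $j$. Let $\mathcal T_{k+1}\subset\mathcal T_k$ be the corresponding times. At late $t\in\mathcal T_{k+1}$, we have $z_t=O(t^{-k-2})$ and $s_{t+L}=-s_t$. So the trajectory reaches level $k+1$. Along the other parity class $v_j\to1$, which means $t^{k+1}|z_t|\to C_k$.

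*Step 4 (conclusion).* By induction, a trajectory either eventually repeats some $W_{k+1}$ or reaches every level. The first alternative is a null event by Lemma C.2(b). The second gives items 1 and 2.

For item 3, a late word of length at most $2^k$ lies within two consecutive blocks from $\{W_k,\overline{W_k}\}$. All four such pairs occur in $W_{k+3}$. Conversely, every finite subword of the Thue–Morse word lies in some $W_k$, and $W_k$ occurs in every late block of level $k+1$. ∎

**Proof of Corollary 5.2.**

(a) If $w_{1,0}\ne0$, GD increases $|w_1|$ and preserves its sign. In the coordinates $(|w_1|,w_2,g)$, with $z=w_2$, we obtain a mirror problem with

$$\chi_1=\chi_2=(1,0,1),\qquad \chi_3=\chi_4=(0,0,-1),\qquad (a_i)=(0,0,a,a).$$

Definition 3.1 holds with $\hat\theta=(2,0,-1)$ and $\lambda=(1,1,\frac32,\frac32)$. Hence $h=3a^2$.

(b) The loss is a sum of two independent parts. The margins at $(0,\pm1)$ are $\alpha'|v_2|-\alpha|w_2|$. If $v_{2,0}\ne0$, this is a mirror problem in $(|v_2|,w_2)$, with $\hat\theta=(1/\alpha',0)$ and $\lambda_1=\lambda_2=1/(2\alpha'^2)$. Hence $h=(\alpha/\alpha')^2<1$. In the same way, if $w_{1,0}\ne0$, the problem in $(|w_1|,v_1)$ has $h=(\alpha'/\alpha)^2>1$.

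In both parts, the network's update agrees with (3) unless $z_t=0$. By Lemma C.2(a), almost every trajectory avoids this hyperplane at all times. Theorem 5.1 now gives the claims. ∎
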